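# The Expressive Power of Stationary Diffusions with Fixed Self-Regulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary diffusions can be trained as causal models with the self-regulation of every variable fixed to a linear decay. This is meant to remove one redundant parameter, the speed of time, but it also excludes the Langevin diffusions on which the flexibility of these models rests. We determine what the restricted model can express. With three or more variables, it approximates a regular family of densities under shift interventions if and only if the family satisfies explicit *entropy inequalities*, which do not involve the unknown interactions. Consequently, once its noise scales and the unit of its shifts are free, it emulates diffusions with nonlinear self-regulation and correlated noise, in total variation and uniformly over bounded shifts. With two variables, the characterization fails.

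## 1 Introduction

A causal model can predict the effects of interventions only if its model class contains a good approximation of them. Lorch, Krause and Schölkopf (2024) model a system $x\in\mathbb R^d$ by the stationary density of a stochastic differential equation (SDE). Their nonlinear model has the form

$$dx_j=\big(-\lambda_jx_j+g_j(x_{-j})+\delta_j\big)\,dt+\sigma_j\,dW_j,\qquad j=1,\dots,d,\tag{1}$$

with $\lambda_j=1$. Here $\delta$ is a shift intervention, and $g_j$ is a sigmoid network with one hidden layer whose inputs $x_{-j}$ are all variables *except* $x_j$. That input is removed to stop the optimizer from rescaling time (their Section 4.4 and Appendix D.4).

This normalization fixes much more than one number. The usual argument for flexibility is that a density $\nu$ is stationary for the drift $\nabla\log\nu$. This drift has the form (1) only if every $\partial_j^2\log\nu$ is constant. Moreover, the mechanisms in (1) are functions of $d-1$ variables, and they must explain a function of $d$ variables for each intervention. We ask which observational and interventional densities survive the normalization.

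**A complete set of constraints.** For $d\ge3$ and given $\lambda,\sigma$, we characterize the regular families that (1) approximates. For a single density with $\lambda_j=1$ and $\sigma_j=\sqrt2$, the condition is that $-\Delta\log\nu$ has average at most $d$ on every superlevel set of $\nu$.

**Interventional universality.** The model emulates every smooth dissipative SDE with constant nondegenerate noise, simultaneously for all shifts in a compact set.

**A dimension threshold.** Our construction uses a third variable to mediate between any two others. For $d=2$, we give a density that satisfies all the inequalities and cannot be approximated.

Section 2 fixes the setting, Section 3 derives the characterization, and Section 4 applies it to causal modeling. Section 5 discusses earlier work.

## 2 Background

**Stationary densities.** Fix $\lambda_j,\sigma_j>0$ and write

$$a=\operatorname{diag}(\sigma_j^2/2),\qquad \ell=\sum_j\lambda_j,\qquad b_\delta(x)=\delta-\operatorname{diag}(\lambda)\,x .$$

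The Fokker–Planck operator of (1) without interactions is $L_\delta^*u=\operatorname{div}(a\nabla u-b_\delta u)$. The unique stationary density $\mu_\delta$ of (1) solves $L^*_\delta\mu_\delta=\operatorname{div}(g\mu_\delta)$. Note that $\operatorname{div}g=0$.

**Shift families.** Let $K\subset\mathbb R^d$ be a compact set of shifts, for example a finite one. A *family* is an $L^1$-continuous map $\delta\mapsto\nu_\delta$ from $K$ to probability densities. It is *approximable* if for every $\varepsilon>0$ there are networks $g_1,\dots,g_d$, of any width, with

$$\sup_{\delta\in K}\|\mu_\delta-\nu_\delta\|_1<\varepsilon .$$

**Regularity.** Let $\langle x\rangle=(1+|x|^2)^{1/2}$. A family is *regular* if $\nu_\delta\in C^2$ and, for constants $C_0,\beta>0$ independent of $\delta$,

$$\nu_\delta\ge e^{-C_0\langle x\rangle^{C_0}},\qquad \nu_\delta+|\nabla\nu_\delta|+|\nabla^2\nu_\delta|\le C_0e^{-|x|^\beta}.\tag{2}$$

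Every finite family of finite Gaussian mixtures is regular.

## 3 The Entropy Inequalities

We describe the main ideas here. Complete proofs are in Appendix B.

### 3.1 Constraints That Hold for Every Network

Choose any finite number of shifts $\delta_1,\dots,\delta_M\in K$, and write $\nu=(\nu_1,\dots,\nu_M)$ for their densities. Let $\Phi\in C^2(\mathbb R^M)$ be convex, with bounded Hessian $(\Phi_{ik})$ and $\Phi(0)=0$. The associated *entropy inequality* is

$$\int\sum_{i,k}\Phi_{ik}(\nu)\,\nabla\nu_k\cdot(a\nabla\nu_i-\delta_i\nu_i)\,dx\ \le\ \ell\int\big(\nu\cdot\nabla\Phi(\nu)-\Phi(\nu)\big)\,dx .\tag{3}$$

For regular families, integration by parts shows that (3) is equivalent to

$$\int\nabla\Phi(\nu)\cdot s\,dx\ge0,\qquad s_i=L^*_{\delta_i}\nu_i .\tag{4}$$

Thus, if the interactions were switched off, no generalized entropy $-\int\Phi(\nu)$ would have a positive initial rate of change.

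**Lemma 1.** *In every dimension, an approximable family lies in $H^1$ and satisfies all entropy inequalities.*

The model's own densities satisfy (3) with equality, because a divergence-free field preserves $\int\Phi(\nu)$. Limits keep the inequality by lower semicontinuity.

### 3.2 Completeness

Lemma 1 uses only $\operatorname{div}g=0$. The model imposes the much stronger condition $\partial_jg_j=0$ for each $j$. Our central step shows that this difference disappears in the limit.

Call a matrix field $A$ *admissible* if it is smooth, bounded together with all its derivatives, and satisfies $\xi\cdot A\xi\ge\xi\cdot a\xi$ for all $\xi$. It need not be symmetric. Let $\mu^A_\delta$ be the probability density solving

$$\operatorname{div}(A\nabla\mu-b_\delta\mu)=0 .\tag{5}$$

The symmetric part of $A-a$ is extra noise, which may be correlated and state-dependent. The skew part encodes a divergence-free drift, which may contain self-loops.

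**Theorem 2.** *If $d\ge3$, the family $(\mu^A_\delta)_{\delta\in K}$ is approximable for every admissible $A$.*

A drift on $x_1$ that oscillates rapidly in $x_2$ acts as noise on $x_1$. The strength of this noise is inversely proportional to the diffusivity of $x_2$. That diffusivity may depend on $x_1$, which gives $x_1$ an indirect dependence on itself. Confining the construction to thin sheets normal to $x_3$ removes its side effects.

The second tool replaces matrix fields by jumps. Let $\Omega=(-R,R)^d$. A bounded kernel $k\ge0$ on $\Omega\times\Omega$ is *balanced* if $\int k(x,y)\,dy=\int k(y,x)\,dy$. Extend it by zero and put

$$Qu(x)=\int k(x,y)\big(u(y)-u(x)\big)\,dy .$$

**Lemma 3.** *Let $d\ge3$ and let $k$ be balanced. There are admissible $A_n$ such that, whenever $\delta_n\to\delta$ in $K$, a subsequence of $\mu^{A_n}_{\delta_n}$ converges in $L^1$ to a probability density $\mu$ with*

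$$L^*_\delta\mu+Q\mu=0,\qquad\|\mu\|_{H^1}\le C,\qquad\mu(\Omega^c)\le C/\sqrt R .\tag{6}$$

*The constant $C$ does not depend on $k$, $R$ or $\delta$.*

Together, these statements lead to the main result.

**Theorem 4.** *Let $d\ge3$. A regular family is approximable if and only if it satisfies all entropy inequalities (3).*

By convexity, (4) gives $\int\Phi(\nu+ts)\ge\int\Phi(\nu)$ for $t>0$. Blackwell's comparison argument then provides one doubly stochastic kernel that nearly maps $\nu+ts$ to $\nu$ in all environments. Jumping by this kernel at rate $1/t$ makes $\nu$ nearly stationary. This is not yet enough, since the jumps could create a remote trap that holds most of the stationary mass. We add a weak second kernel that drains such traps.

### 3.3 A Single Density

**Corollary 5.** *Let $d\ge3$ and $K=\{0\}$. A regular density $\nu=e^{-U}$ is approximable if and only if*

$$\frac1{|\{U<u\}|}\int_{\{U<u\}}\sum_j\frac{\sigma_j^2}{2}\,\partial_j^2U\,dx\ \le\ \sum_j\lambda_j\qquad\text{for all }u>\min U .$$

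*If $\sigma$ is free, the stationary densities of (1) are $L^1$-dense among all probability densities.*

**Example.** The Gaussian $\mathcal N(m,\Sigma)$ is approximable exactly when $\operatorname{tr}(a\Sigma^{-1})\le\ell$. Several environments impose further constraints. Take $\nu_i=\mathcal N(m_i,\Sigma)$ for $i=1,2$, and let $n=\Sigma^{-1}(m_2-m_1)\ne0$. Mollification in (4) permits $\Phi(u)=|u|$. The right side of (3) then vanishes, and the integrand on the left is a positive multiple of $n\cdot an-n\cdot(\delta_2-\delta_1)$. Hence

$$n\cdot an\le n\cdot(\delta_2-\delta_1).$$

In particular, a shift on $x_j$ alone must have the sign of $n_j$. This can differ from the sign of the change in the mean of $x_j$.

## 4 Fixed Self-Regulation in Causal Models

### 4.1 Emulating Self-Loops and Correlated Noise

Suppose the true system is

$$dx=(f(x)+\delta)\,dt+\sigma_0\,dW,\tag{7}$$

where $\sigma_0$ is any invertible matrix. Assume that $f$ is smooth with bounded first and second derivatives, and dissipative in the sense that $x\cdot f(x)\le C-c|x|^2$ with $c>0$.

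**Theorem 6.** *Let $d\ge3$. Choose $\tau>0$ with $-\tau\operatorname{div}f\le\ell$, and choose $\sigma$ with $a\preceq\tau\sigma_0\sigma_0^\top/2$. For every compact $K$ and $\varepsilon>0$ there are networks $g$ such that, for all $\delta\in K$, the stationary densities of (1) with shift $\tau\delta$ and of (7) with shift $\delta$ are within $\varepsilon$ in $L^1$.*

Such $\tau$ and $\sigma$ always exist, and they do not depend on $K$ or $\varepsilon$. The shifts keep their targets. Lorch et al. learn both the noise scales and the sizes of the shifts, so the emulator belongs to their model class when the width is unrestricted.

### 4.2 Properties

**Falsifiability.** With $\lambda$, $\sigma$ and the shifts known, a violation of (3) rules out the model without fitting it. With $\sigma$ and the unit of the shifts unknown, the situation reverses. Consider a test of (1) that uses $N$ stationary samples, with shifts chosen adaptively from $K$. By Theorem 6, its power against (7) exceeds its level by at most $N\varepsilon$ for every $\varepsilon>0$. Such tests therefore detect neither nonlinear self-regulation nor correlated noise.

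**Feedback.** If the dependencies in $g$ are acyclic, some variable has no parents and is Gaussian. Cycles are thus necessary for the universality in Corollary 5.

**Dimension.** For $d=1$, the model contains only Gaussians. The case $d=2$ is also different.

**Proposition 7.** *Let $d=2$, $\lambda_j=1$, $\sigma_j=\sqrt2$ and $K=\{0\}$. There is a regular density that satisfies every entropy inequality with equality and is not approximable.*

## 5 Related Work

**Stationary diffusions.** The theory of these models has concentrated on uniqueness. It covers linear drifts (Dettling et al., 2023), parametric drifts under shifts (Zweig et al., 2025), and nonlinear drifts on known graphs (Schwank and Drton, 2026a,b). Schwank and Drton (2026b) study linear self-regulation and exploit its constant divergence. Boege et al. (2025) characterize the conditional independences implied by a graph. Bleile et al. (2026) give an alternative learning objective. These works do not determine which families of densities (1) can produce.

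**Universal approximation.** Chen et al. (2023) show that a linear decay plus an unconstrained network can approximate the score of one density. Like the argument of Lorch et al. (2024, Section 4.3), this uses the Langevin drift and needs the self-loops that (1) forbids. Theorems 4 and 6 do without self-loops, treat all shifts jointly, and identify the exact limit at each noise level. For deterministic neural flows, constant divergence obstructs universality (Cai and Tai, 2026).

**Entropy and homogenization.** The calculation behind Lemma 1 is of a familiar kind (Michel et al., 2005; Bogachev et al., 2015). Hess-Childs et al. (2025) prove the related fact that divergence-free drifts decrease concentration. We borrow shear dispersion from Taylor (1953), the representation of drifts by skew matrices from work such as Fannjiang and Papanicolaou (1994), and lamination from Murat and Tartar (1997). Lemma 3 adapts the idea that thin fibers create nonlocal terms, which Camar-Eddine and Seppecher (2002) used to characterize limits of symmetric diffusions. We also use the comparison of experiments (Blackwell, 1953) and the approximation of doubly stochastic operators by transformations (Brown, 1966).

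## 6 Conclusion

With at least three variables, fixing the self-regulation restricts regular shift families exactly through (3), where the decay rates enter only through their sum. The results are qualitative. They give no bounds on widths or weights, and the emulating networks need not be sparse. We do not characterize the closure for $d=2$, for families violating (2), or under interventions on the noise scales.

## A Additional Background

We write $C_b^\infty$ for smooth functions that are bounded together with all their derivatives. Besides the Nash, Poincaré, Harnack and Schauder inequalities, we use four standard facts.

**A.1 Stationary solutions** (Bogachev et al., 2015, Chapters 1–4). Let $A$ be admissible and let $f$ be smooth, Lipschitz and dissipative. Then $\operatorname{div}(A\nabla\mu-f\mu)=0$ has exactly one probability solution. It is smooth and positive, and $\int e^{c|x|^2}\mu\le C$. The constants $c,C>0$ depend only on $d$, the $C^1$ norm of $A$ and the dissipativity constants.

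**A.2 Networks** (Hornik, 1991, Theorem 5). No nonzero finite signed measure on $\mathbb R^m$ annihilates all sigmoid ridge functions. Apply Hahn–Banach to the continuous functions vanishing at infinity. It follows that each bounded continuous $g$ admits networks $g^n$ with $\sup|g^n-g|/\langle x\rangle\to0$.

**A.3 Laminates** (Murat and Tartar, 1997; Allaire, 1992). Let $B(x,y)\in C_b^\infty$ be uniformly elliptic, possibly nonsymmetric, and $1$-periodic in $y\in\mathbb R$. For a unit vector $\xi$, put $B_n(x)=B(x,n\xi\cdot x)$. Suppose $u_n\rightharpoonup u$ in $H^1_{\rm loc}$ and $\operatorname{div}(B_n\nabla u_n)$ converges in $H^{-1}_{\rm loc}$. Then $B_n\nabla u_n\rightharpoonup B^*\nabla u$ in $L^2_{\rm loc}$, where

$$B^*=\mathbb E\Big[B-\frac{B\xi\,\xi^\top B}{\alpha}\Big]+\frac{\mathbb E[B\xi/\alpha]\ \mathbb E[\xi^\top B/\alpha]}{\mathbb E[1/\alpha]},\qquad\alpha=\xi\cdot B\xi ,$$

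and $\mathbb E$ is the average over $y\in[0,1]$.

**A.4 Curves have zero capacity.** Let $d\ge3$, and consider finitely many disjoint smooth embedded closed curves. There are smooth cutoffs $\chi_\epsilon$, equal to one within distance $\epsilon$ of the curves and to zero beyond distance $\sqrt\epsilon$, with $\|\chi_\epsilon\|_{H^1}\to0$. Logarithmic cutoffs have this property.

## B Proofs

Rescaling the coordinates preserves the form of (1), regularity and the set of inequalities (3). In B.1–B.4 we therefore assume $a=I$. We write $v\wedge\xi=v\xi^\top-\xi v^\top$.

### B.1 Proof of Lemma 1

Let $A$ be admissible, and let $f$ be smooth and Lipschitz with $\operatorname{div}f=-\ell$. Let $\mu_i$ be probability densities with $\operatorname{div}(A\nabla\mu_i-(f+\delta_i)\mu_i)=0$. With $\Phi$ and its derivatives evaluated at $\mu=(\mu_1,\dots,\mu_M)$, the chain rule gives

$$\operatorname{div}\Big(A\nabla_x[\Phi(\mu)]-f\Phi-\sum_i\Phi_i\mu_i\delta_i\Big)=\sum_{i,k}\Phi_{ik}\nabla\mu_k\cdot(A\nabla\mu_i-\delta_i\mu_i)-\ell\Big(\sum_i\mu_i\Phi_i-\Phi\Big).$$

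Test against radially decreasing cutoffs $\chi(x/n)$. The left side tends to zero whenever $\Phi(\mu)$ and the $\mu_i\Phi_i(\mu)$ are integrable.

First take $M=1$, absorb $\delta_1$ into $f$, and let $\Phi''\ge0$ have compact support. Monotone convergence gives

$$\int\Phi''(\mu)|\nabla\mu|^2\le\ell\int\!\!\int_0^{\mu(x)}u\,\Phi''(u)\,du\,dx .$$

Letting $\Phi''$ increase to $1/u$ yields $\int|\nabla\mu|^2/\mu\le\ell$. Letting it increase to $1_{(0,N)}$ yields $\|\nabla\min(\mu,N)\|_2^2\le\frac\ell2\|\min(\mu,N)\|_2^2$. By Cauchy–Schwarz and Nash's inequality,

$$\|\nabla\mu\|_1\le\sqrt\ell,\qquad\|\mu\|_{H^1}\le C(d,\ell).\tag{8}$$

These bounds justify the cutoff argument for every $M$ and $\Phi$ in (3). Taking $A=I$ and $f=b_0+g$, we see that the densities of (1) satisfy (3) with equality.

Now let such densities $\mu^n$ converge to $\nu$ in $L^1$. By (8) and Nash's inequality, they converge weakly in $H^1$ and strongly in $L^2$. The right side of (3) converges. The terms containing $\delta_i$ converge because $\Phi_{ik}(\mu^n)\mu^n_i$ converges in $L^2$. The remaining term is the squared $L^2$ norm of $(\nabla^2\Phi(\mu^n))^{1/2}\nabla\mu^n$. This field converges weakly to its counterpart for $\nu$, so lower semicontinuity proves (3). ∎

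### B.2 Proof of Theorem 2

**Step 1: A convergence criterion.** Fix a smooth $V$ equal to $|x|$ outside the unit ball. Let $A_n,A$ be admissible. Suppose that for every sequence $\delta_n\to\delta$ in $K$, the densities $\mu_n=\mu^{A_n}_{\delta_n}$ satisfy two conditions:

1. The integrals $\int A_n\nabla\mu_n\cdot\nabla V$ are bounded.
2. Along any subsequence with $\mu_n\rightharpoonup\mu$ in $H^1$, we have $\int A_n\nabla\mu_n\cdot\nabla\varphi\to\int A\nabla\mu\cdot\nabla\varphi$ for all $\varphi\in C_c^\infty$.

Testing (5) with $V$ bounds $\int|x|\mu_n$, since $b_\delta\cdot\nabla V\le C-c|x|$. By (8), the sequence is then precompact in $L^1$. Every limit solves (5), so $\mu_n\to\mu^A_\delta$ by A.1. The same argument with $A_n=A$ shows continuity in $\delta$. As $K$ is compact, $\mu^{A_n}_\delta\to\mu_\delta^A$ in $L^1$ uniformly on $K$. By (8), condition 1 is automatic when the $A_n$ are uniformly bounded.

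**Step 2: The starting class.** Let $\mathcal H$ be the span of the fields $p\,e_j\wedge e_k$, where $j\ne k$ and $p\in C_b^\infty$ does not depend on $x_j$. For such a field,

$$\operatorname{div}\big(p\,(e_j\wedge e_k)\nabla\mu\big)=-\operatorname{div}(\mu\,\partial_kp\;e_j).$$

So for $H\in\mathcal H$, equation (5) with $A=I+H$ describes (1) with smooth bounded functions $g_j(x_{-j})$.

Approximate these functions by networks $g^n$ as in A.2. For large $n$ we still have $(b_\delta+g^n)\cdot\nabla V\le C-c|x|$, and (8) holds. The compactness argument of Step 1 shows that $\mu^{I+H}$ is approximable.

Call an admissible $A$ *attainable* if $\mu^{A+H}$ is approximable for all $H\in\mathcal H$. Then $I$ is attainable, and adding an element of $\mathcal H$ preserves attainability.

**Step 3: Thin sheets.** Choose smooth $1/n$-periodic functions $\vartheta_n(x_3)$ and $0\le\chi_n(x_3)\le1$ as follows. The function $\theta_n=\vartheta_n^2$ has mean one, $\chi_n=1$ on its support, and the support of $\chi_n$ fills a fraction at most $1/n$ of each period.

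Let $A$ and $A+G$ be admissible, with the third row and column of $G$ equal to zero. Let $E_n$ be uniformly bounded and tend to zero in $L^2_{\rm loc}$. We claim that

$$A+\theta_nG+E_n\text{ attainable for all }n\quad\Longrightarrow\quad A+G\text{ attainable}.\tag{9}$$

Write $\theta_n=1+\Theta_n'$ with $|\Theta_n|\le1/n$. Let $\varphi\in C_c^\infty$ or $\varphi=V$, and let $\mu$ be a density satisfying (8). Since $G^\top\nabla\varphi$ has no third component,

$$\int(\theta_n-1)\,G\nabla\mu\cdot\nabla\varphi=\int\Theta_n\,\partial_3\big(\mu\operatorname{div}(G^\top\nabla\varphi)\big)=O(1/n)$$

uniformly in $\mu$. The term containing $E_n$ is bounded for $\varphi=V$ and tends to zero for $\varphi\in C_c^\infty$. Step 1, applied after adding any $H\in\mathcal H$, proves (9).

The case $G=0$ shows that attainability is closed under bounded, locally uniform limits among admissible fields.

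**Step 4: Lamination.** Let $A$ be admissible and let $v,\xi$ be orthonormal. Let $\gamma(x,y)\ge0$ and $p(x,y)$ be in $C_b^\infty$ and $1$-periodic in $y$. Suppose that $A+\gamma\,\xi\xi^\top+p\,v\wedge\xi$, evaluated at $y=n\xi\cdot x$, is attainable for every $n$. Put

$$\alpha=\xi\cdot A\xi+\gamma,\qquad\alpha^*=1/\mathbb E[1/\alpha],\qquad\bar p=\alpha^*\,\mathbb E[p/\alpha].$$

The formula in A.3 evaluates to

$$A+(\alpha^*-\xi\cdot A\xi)\,\xi\xi^\top+\bar p\;v\wedge\xi+\mathbb E\Big[\frac{(p-\bar p)^2}{\alpha}\Big]vv^\top .\tag{10}$$

Adding a skew field $H(x)$ to $A$ just adds $H$ to (10). Also, $\operatorname{div}(b_{\delta_n}\mu_n)$ converges in $H^{-1}_{\rm loc}$ whenever $\mu_n$ converges weakly in $H^1$. Hence A.3 and Step 1 show that (10) is attainable.

For $\gamma=0$ and $p=\sqrt2\,q(x)\sin2\pi y$, the field (10) is

$$A+\frac{q^2}{\xi\cdot A\xi}\,vv^\top.\tag{11}$$

If $v=e_j$, $\xi=e_k$ and $q$ does not depend on $x_j$, the oscillating term lies in $\mathcal H$. In that case (11) is attainable whenever $A$ is.

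**Step 5: Arbitrary diagonal terms.** Let $A$ be attainable. Take $u(x_{-1})$ and $w(x_1)$ in $C_b^\infty$ with $\inf w>0$, and let $N>0$. Apply (11) first with $(v,\xi,q)=(e_2,e_3,Nw\chi_n)$ and then with $(e_1,e_2,Nu\vartheta_n)$. This produces the attainable field

$$A+\chi_n^2\frac{N^2w^2}{A_{33}}\,e_2e_2^\top+\theta_n\frac{N^2u^2}{A_{22}+N^2w^2/A_{33}}\,e_1e_1^\top .$$

For fixed $N$, the middle term qualifies as $E_n$ in (9). Letting $n\to\infty$ and then $N\to\infty$ shows that

$$A+A_{33}\,u^2w^{-2}\,e_1e_1^\top$$

is attainable. This operation leaves $A_{33}$ unchanged, so repeating it replaces $u^2w^{-2}$ by any finite sum of such products.

By product partitions of unity, these sums approximate every bounded continuous nonnegative function, boundedly and locally uniformly. We may therefore add $f\,e_1e_1^\top$ for any $0\le f\in C_b^\infty$. Permuting the indices gives the same conclusion for every diagonal entry.

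**Step 6: Arbitrary skew terms.** Let $A$ be attainable, $S\in C_b^\infty$ and $h>0$. Put $p_0(y)=(1+\|S\|_\infty)\sin2\pi y$. Let $m(x,y)$ be proportional to $\exp(-N(p_0(y)-S(x))^2)$, normalized so that $\mathbb E\,m=1$. For large $N$ we have $\mathbb E[m(p_0-S)^2]\le h^2$ at every $x$.

For fixed $n$, use Step 4 with

$$v=e_1,\qquad\xi=e_2,\qquad\gamma=\theta_nh/m,\qquad p=\theta_np_0 .$$

Its hypothesis holds by Step 5 and because $p$ does not depend on $x_1$.

Regard $\alpha^*$, $\bar p$ and $\mathbb E[(p-\bar p)^2/\alpha]$ as functions of the two numbers $(A_{22},\theta_n)$. They are homogeneous of degree one and smooth on $[0,\infty)^2\setminus\{0\}$. Their first derivatives are thus bounded, uniformly in $x$, since $m$ is bounded above and away from zero. So they differ by $O(1)$, uniformly in $n$, from their values at $A_{22}=0$.

It follows that (10) equals $A+\theta_nG_h+E_n$, where $E_n$ is uniformly bounded and vanishes wherever $\theta_n$ does, and

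$$G_h=h\,e_2e_2^\top+S_h\,e_1\wedge e_2+h^{-1}\mathbb E[m(p_0-S_h)^2]\,e_1e_1^\top,\qquad S_h=\mathbb E[mp_0].$$

By (9), $A+G_h$ is attainable. We have $|S_h-S|\le h$, and the last coefficient is at most $h$. Letting $h\to0$ shows that $A+S\,e_1\wedge e_2$ is attainable. The same holds for every pair of indices.

**Step 7: Conclusion.** We can now add any skew $C_b^\infty$ field. Hence (11) is available for every orthonormal pair and every $q\in C_b^\infty$, so we can add any $f^2vv^\top$ with $f\in C_b^\infty$. Finite sums of these approximate any positive semidefinite $C_b^\infty$ field, boundedly and locally uniformly. Every admissible field is therefore attainable. ∎

### B.3 Proof of Lemma 3

**Step 1: Permutations.** Choose $q>\sup_x\int k(y,x)\,dy$. Let $\Pi$ be the measure $q^{-1}k(y,x)\,dx\,dy$ on $\Omega\times\Omega$, plus the mass on the diagonal that makes its first marginal Lebesgue measure. By balance, its second marginal is also Lebesgue measure.

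There are grids of cubes with side $h\to0$, and permutations $\pi$ of their centers $z$, such that the measures with mass $h^d$ at each $(z,\pi z)$ converge weakly to $\Pi$. To obtain them, discretize $\Pi$ on a coarse grid and approximate the resulting doubly stochastic matrix by a rational one. Then subdivide the cells and match the subcells in those proportions.

For $\varphi\in C_c^\infty$, let $f_h$ equal $q(\varphi(\pi z)-\varphi(z))$ on the cell of $z$. Then $f_h$ is bounded and converges weakly in $L^2(\Omega)$ to

$$Q^*\varphi(x)=\int k(y,x)\big(\varphi(y)-\varphi(x)\big)\,dy .$$

**Step 2: Loops.** Put $r=h^{1+1/d}$. For each cycle of $\pi$, choose a smooth embedded closed curve $\Gamma$ in $\Omega$ that visits its centers in order. Since $d\ge3$, the curves can be chosen disjoint, with their union meeting each ball $B(z,3r)$ in exactly one diameter. Let $t$ denote arclength, with $\Gamma(t_z)=z$.

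Around each curve, take the tube

$$X(t,\zeta)=\Gamma(t)+\varrho(t)E(t)\zeta,\qquad\zeta\in\mathbb R^{d-1},\ |\zeta|<1 .$$

Here $E$ is a periodic orthonormal frame normal to $\Gamma$ and constant on the diameters. The smooth radius $\varrho\in[\epsilon,r]$ equals $r$ for $|t-t_z|\le r/2$, and equals $\epsilon$ outside the intervals $|t-t_z|\le r$. For small $\epsilon$, the tubes are embedded and disjoint.

Fix a smooth probability density $\omega$ with compact support in $\{|\zeta|<1\}$. Let $J$ be the density of the image of $qh^d\omega(\zeta)\,dt\,d\zeta$ under $X$, and let $T=\partial_tX$. Choose a smooth periodic $\gamma(t)>0$ that equals $r$ for $|t-t_z|\le3r$ and has integral at least $1/r$ over each arc between these intervals. Define

$$v=JT,\qquad D=J\,TT^\top/\gamma ,$$

extended by zero outside the tubes.

The field $v$ is divergence-free, because $\int v\cdot\nabla\psi$ integrates $\partial_t(\psi\circ X)$ around closed curves. The skew field $S_{jk}=\Delta^{-1}(\partial_jv_k-\partial_kv_j)$ is in $C_b^\infty$ and satisfies $\operatorname{div}(S\nabla\psi)=v\cdot\nabla\psi$. Set $A_h=I+(D+S)^\top$.

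**Step 3: Test functions.** Given $\varphi$, define $\Psi(t)$ on each curve as follows. It passes monotonically from $\varphi(z)$ to $\varphi(\pi z)$ on $|t-t_z|\le r/2$, following a fixed smooth profile rescaled to this interval. It is constant between these intervals.

Let $U$ be the periodic solution of $U'=\gamma(\Psi-U)$. Then $|U|\le\|\varphi\|_\infty$. On the arc preceding $t_z-3r$, the difference $U-\varphi(z)$ contracts by a factor $e^{-1/r}$ or less. Hence

$$|U-\varphi(z)|+|U'|\le Cr\|\varphi\|_\infty\qquad\text{for }|t-t_z|\le3r .$$

Let $t(x)$ be the parameter of the projection onto the diameter in $B(z,3r)$, and of the nearest curve point in a thin neighborhood of the curves. Take cutoffs $\chi_z$ equal to one on $B(z,2r)$ and supported in $B(z,3r)$, with $|\nabla\chi_z|\le C/r$. With $\chi_\epsilon$ from A.4, put

$$\tilde\varphi=\varphi+\sum_z\chi_z\,(U\circ t-\varphi),\qquad\varphi_h=\tilde\varphi+\chi_\epsilon\,(U\circ t-\tilde\varphi).$$

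The first correction is bounded in $C^1$ and is supported on a set of volume $O((r/h)^d)=O(h)$. The second has $H^1$ norm at most $C_h\|\varphi\|_{C^1}\|\chi_\epsilon\|_{H^1}$, where $C_h$ does not depend on $\epsilon$ or $\varphi$. Choosing $\epsilon=\epsilon(h)$ small gives $\varphi_h\to\varphi$ in $H^1$ for every $\varphi$.

On the tubes we have $\varphi_h=U(t)$. Since $\operatorname{div}v=0$,

$$\operatorname{div}\big((D+S)\nabla\varphi_h\big)=J\,(U'/\gamma+U)'=J\Psi'=\sum_zh^df_h(z)\,\eta_z .\tag{12}$$

Here $\eta_z\le Cr^{-d}$ is a probability density supported in the cell of $z$.

**Step 4: The limit.** Let $\mu_h=\mu^{A_h}_{\delta_h}$ with $\delta_h\to\delta$. Test (5) with $(|x_j|-R)_+^2$. As $D$ and $v$ are supported in $\Omega$, this gives

$$\int(|x_j|-R)_+\big(\lambda_j|x_j|-|\delta_h|\big)\mu_h\le1 .$$

So the $\mu_h$ are tight, and $\int(|x_j|-R)_+\mu_h\le C/R$ for large $R$. By (8), the one-dimensional marginal densities are bounded by $\sqrt\ell$. Splitting at $|x_j|=R+R^{-1/2}$ gives $\mu_h(\Omega^c)\le C/\sqrt R$, which is trivial for bounded $R$. A subsequence converges to a density $\mu$, strongly in $L^1\cap L^2$ and weakly in $H^1$.

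By Poincaré's inequality, $\int\eta_z\mu_h$ differs from the cell average of $\mu_h$ by at most $Chr^{-d/2}\|\nabla\mu_h\|_{L^2(\text{cell})}$. Summing over cells gives

$$\sum_zh^df_h(z)\int\eta_z\mu_h=\int f_h\mu_h+O(h^{1/2})\longrightarrow\int\mu\,Q^*\varphi .$$

Testing (5) with $\varphi_h$ and using (12) proves (6). ∎

### B.4 Proof of Theorem 4

Necessity is Lemma 1. For sufficiency, fix $\varepsilon>0$ and a bounded cube $\Omega_0$ with $\nu_\delta(\Omega_0^c)\le\varepsilon$ for all $\delta$. Let $R$ be large, and put

$$\Omega=(-R,R)^d,\qquad\kappa=\exp(-R^{\beta/2}).$$

**Step 1: A nearly stationary kernel.** Choose a $\kappa^2$-net $\delta_1,\dots,\delta_M$ of $K$ with $M\le C\kappa^{-2d}$. Let $s$ be as in (4), and use the Euclidean norm on $\mathbb R^M$. By (2),

$$\int_{\Omega^c}|s|\le CMe^{-R^\beta/2}\le\kappa^2/2$$

for large $R$. Pick $\tilde s\in C_c^\infty(\Omega;\mathbb R^M)$ with $\|s-\tilde s\|_1\le\kappa^2$. Put $\rho=\nu+t\tilde s$, with $t>0$ so small that for every $i$,

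$$|\rho_i-\nu_i|\le\kappa\nu_i,\qquad t\|L^*_{\delta_i}\tilde s_i\|_1\le\kappa^2,\qquad t\|\nabla\tilde s_i\|_1\le1 .$$

If $\Phi$ is as in (4) and $1$-Lipschitz, convexity gives

$$\int_\Omega\big(\Phi(\nu)-\Phi(\rho)\big)\le-t\int\nabla\Phi(\nu)\cdot\tilde s\le t\kappa^2 .\tag{13}$$

By mollification, the bound on the left side extends to every $1$-Lipschitz convex $\Phi$.

Partition $\Omega$ into cubes of side $h$ with centers $z$. By the minimax theorem, with $P$ ranging over doubly stochastic matrices,

$$\min_P\sum_z|\nu(z)-(P\rho)(z)|=\max_{|y_z|\le1}\Big(\sum_zy_z\cdot\nu(z)-\max_P\sum_{z,z'}P_{zz'}\,y_z\cdot\rho(z')\Big).$$

By linear programming duality, the inner maximum equals $\sum_z(c_z+c'_z)$ for some numbers with $c_z+c'_{z'}\ge y_z\cdot\rho(z')$. The function $\Phi(u)=\max_z(y_z\cdot u-c_z)$ is convex and $1$-Lipschitz. It satisfies $\Phi(\rho(z))\le c'_z$ and $y_z\cdot\nu(z)\le\Phi(\nu(z))+c_z$. So the bracket is at most $\sum_z(\Phi(\nu(z))-\Phi(\rho(z)))$.

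Riemann sums converge uniformly over $1$-Lipschitz $\Phi$. Hence (13) shows that a minimizing $P$ satisfies

$$h^d\sum_z|\nu(z)-(P\rho)(z)|\le t\kappa^2+o(1)\qquad(h\to0).$$

Let $k_1=P_{zz'}/(th^d)$ on the product of the cells of $z$ and $z'$. This kernel is balanced. For small $h$, its operator satisfies $\|Q_1\rho+\tilde s\|_1\le2\kappa^2$.

Given $\delta\in K$, pick $i$ with $|\delta-\delta_i|\le\kappa^2$, and from now on write $\rho$ for $\rho_i$. The residual $e=(L^*_\delta+Q_1)\rho$ is

$$e=(s_i-\tilde s_i)+tL^*_{\delta_i}\tilde s_i+(\tilde s_i+Q_1\rho)-(\delta-\delta_i)\cdot\nabla\rho .$$

Thus $\|e\|_1\le C\kappa^2$, with $C$ independent of $R$ and $\delta$.

**Step 2: Draining traps.** Let $r=R^\gamma$ with $\gamma=\min\{1/2,\beta/(4C_0)\}$. Define

$$Z=(r-1,r)^d,\qquad G=\Omega\setminus\Omega_0,\qquad k_2=\kappa\,(1_{Z\times G}+1_{G\times Z}).$$

By (2), $|G|\,\rho(Z)\to0$ as $R\to\infty$. Let $\mu$ be *any* probability density satisfying (6) for $k=k_1+k_2$. Put

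$$u=\mu+\rho,\qquad w=\rho/u\in(0,1],\qquad F=\rho^2/u\le\rho .$$

We have $(L^*_\delta+Q_1)\rho=e$ and $(L^*_\delta+Q_1)u=e-Q_2\mu$. Test these equations with $2w\chi$ and $-w^2\chi$, where $\chi$ is a cutoff equal to one on $\Omega$, and add them. The local terms sum to

$$-2\int\chi\,u|\nabla w|^2+\int F\,(\Delta\chi+b_\delta\cdot\nabla\chi).$$

The last integral tends to zero as $\chi$ is dilated. The $Q_1$ terms sum to at most $\int Q_1F=0$, because $(\rho,u)\mapsto\rho^2/u$ is convex with gradient $(2w,-w^2)$. Hence

$$2\int u|\nabla w|^2+\int w^2Q_2\mu\le\|e\|_1 .$$

Expand $Q_2$ and use $w^2\mu\le\rho$. This gives

$$2\int u|\nabla w|^2+\kappa\,\mu(G)\int_Zw^2\le\|e\|_1+\kappa\big(|G|\rho(Z)+\rho(G)\big)\le\kappa\,(\varepsilon+o(1)),\tag{14}$$

uniformly in $\delta$ and $\mu$ as $R\to\infty$.

**Step 3: Identifying the limit.** On $(-r,r)^d$, (2) gives $u\ge\exp(-CR^{\beta/4})$. Let $\bar w$ be the mean of $w$ on this cube. By (14) and Poincaré's inequality,

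$$\|w-\bar w\|_{L^2((-r,r)^d)}^2\le Cr^2\kappa\,e^{CR^{\beta/4}}\longrightarrow0 .$$

Take any sequence $R\to\infty$, with any shifts and any corresponding solutions $\mu$. Along a subsequence, the shifts converge to some $\delta_*$, and $\bar w\to c$. We may also assume that $w\to c$ and $\rho\to\nu_{\delta_*}$ almost everywhere. Then

$$\mu=\rho\,(1/w-1)\to\theta\,\nu_{\delta_*}\quad\text{a.e.},\qquad\theta=1/c-1\in[0,\infty].$$

Fatou's lemma gives $\theta\le1$, so $c\ge1/2$. Thus $\int_Zw^2\to c^2\ge1/4$, and (14) yields $\limsup\mu(G)\le4\varepsilon$.

By (6), $\mu(\Omega^c)\to0$, and the $L^2$ bound gives convergence in $L^1(\Omega_0)$. Therefore $\theta\ge1-4\varepsilon$, and

$$\|\mu-\nu_{\delta_*}\|_1=2\int(\nu_{\delta_*}-\mu)_+\longrightarrow2(1-\theta)\le8\varepsilon .$$

The sequence was arbitrary. So for some $R$, every solution of (6), for every $\delta\in K$, is within $9\varepsilon$ of $\nu_\delta$. The fields of Lemma 3 then satisfy $\sup_\delta\|\mu^{A_n}_\delta-\nu_\delta\|_1\le10\varepsilon$ for large $n$. Theorem 2 completes the proof. ∎

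### B.5 Proof of Corollary 5

Let $\Phi''$ vanish near zero, and put $\Psi(t)=\int_0^tu\,\Phi''(u)\,du=t\Phi'(t)-\Phi(t)$. Then $\Psi(\nu)$ has compact support, and

$$\int\Phi''(\nu)\,\nabla\nu\cdot a\nabla\nu=-\int\nabla[\Psi(\nu)]\cdot a\nabla U=\int\Psi(\nu)\operatorname{tr}(a\nabla^2U).$$

So (3) reads

$$\int_0^\infty t\,\Phi''(t)\,h(t)\,dt\ge0,\qquad h(t)=\int_{\{\nu>t\}}\big(\ell-\operatorname{tr}(a\nabla^2U)\big)\,dx .$$

Since $h$ is right-continuous, these inequalities hold exactly when $h\ge0$. General $\Phi$ follow by monotone convergence in (3). Theorem 4 gives the first claim.

A finite Gaussian mixture with common covariance $\eta^2I$ has $\nabla^2U\preceq\eta^{-2}I$. It is therefore approximable once $\operatorname{tr}a\le\ell\eta^2$. Such mixtures are $L^1$-dense among probability densities. ∎

### B.6 Proof of Theorem 6

Let $\nu_\delta$ be the stationary densities of (7). On a ball of radius $1/\langle x\rangle$ about $x$, rescaled to unit size, their equations have uniformly bounded $C^1$ coefficients. The Harnack and Schauder inequalities give $|\nabla^k\nu_\delta|\le C\langle x\rangle^k\nu_\delta$ for $k=1,2$. Together with the moment bound in A.1, this gives Gaussian upper and lower bounds, uniformly on $K$. Continuity in $\delta$ follows from compactness and uniqueness. The family is therefore regular.

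Put $a_0=\sigma_0\sigma_0^\top/2$. Multiply the equation for $\nu_i$ by $\tau\Phi_i(\nu)$, sum over $i$, and integrate. This gives

$$\int\sum_{i,k}\Phi_{ik}(\nu)\,\nabla\nu_k\cdot(\tau a_0\nabla\nu_i-\tau\delta_i\nu_i)=\int(-\tau\operatorname{div}f)\,\big(\nu\cdot\nabla\Phi(\nu)-\Phi(\nu)\big).$$

Replacing $\tau a_0$ by $a$ cannot increase the left side, since $\nabla^2\Phi\succeq0$. Replacing $-\tau\operatorname{div}f$ by $\ell$ cannot decrease the right side, since convexity and $\Phi(0)=0$ make the last bracket nonnegative. So (3) holds with the shifts $\tau\delta_i$, and Theorem 4 applies on $\tau K$. ∎

### B.7 Proof of Proposition 7

**Step 1: The density.** Let $U_0=(x_1^2+x_1x_2+x_2^2)/2$, so that $\Delta U_0=2$. Let $W=U_0+\psi$, where $0\ne\psi\in C_c^\infty$ is supported in a closed disc that avoids the origin. Take $\psi$ so small in $C^1$ that the origin is the only critical point of $W$. Define $F$ by

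$$F'(w)=\frac{2\,|\{W<w\}|}{\int_{\{W<w\}}\Delta W},\qquad w>0 .$$

The denominator equals $\int_{\{W=w\}}|\nabla W|$. So $F'$ is smooth and positive, and it equals one for small and for large $w$.

Put $U=F(W)$, choosing the additive constant so that $\nu=e^{-U}$ is a probability density. Then $U-U_0$ is constant outside a compact set, so $\nu$ is regular. It is not constant everywhere, since $W$ varies along some level curve of $U_0$.

By the divergence theorem, $\Delta U$ has average exactly $2$ on every sublevel set of $U$. The calculation in B.5 gives equality in (3) for all $\Phi$.

Suppose that networks $g^n$ have stationary densities $\mu_n\to\nu$ in $L^1$. Equality for $\Phi(u)=u^2$ gives $\|\nabla\mu_n\|_2=\|\mu_n\|_2$ and $\|\nabla\nu\|_2=\|\nu\|_2$. By B.1, $\mu_n\to\nu$ *strongly* in $H^1$.

**Step 2: Local rigidity.** Let $g=(g_1(x_2),g_2(x_1))$ have distributional components, and suppose that $g\cdot\nabla U_0=0$ on an open rectangle. This equation is

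$$(x_1+x_2/2)\,g_1(x_2)+(x_2+x_1/2)\,g_2(x_1)=0 .$$

Applying $\partial_1\partial_2$ gives $g_1'(x_2)+g_2'(x_1)=0$, so both components are affine there. Comparing coefficients shows that both vanish on the rectangle.

Let $I=(-L,L)$, with $L>2$ so large that $\nabla U=\nabla U_0$ outside $(1-L,L-1)^2$. We call $(L-1,L)\times I$ and $I\times(L-1,L)$ the two strips. If $g\cdot\nabla U_0=0$ on both strips, then $g=0$ on $I^2$.

**Step 3: Compactness of the mechanisms.** For $\mu\in H^1$ and $g\in H^{-1}(I)^2$, define a bilinear form on $H_0^1(I)$ by

$$(T_\mu g)(\alpha,\beta)=\Big\langle g_1,\ \beta\int\alpha'\mu\,dx_1\Big\rangle+\Big\langle g_2,\ \alpha\int\beta'\mu\,dx_2\Big\rangle .$$

For smooth $g$, this equals $\int\mu\,g\cdot\nabla(\alpha(x_1)\beta(x_2))$. Since $H^1(I)$ is an algebra, $\|T_\mu\|\le C\|\mu\|_{H^1}$. Thus $T_{\mu_n}\to T_\nu$ in operator norm.

Fix $0\le\alpha\in C_c^\infty(L-1,L)$ with $\alpha\ne0$. Then $\int\alpha'\nu\,dx_1=\int\alpha\nu\,\partial_1U_0\,dx_1$ is smooth and positive on $\bar I$. As a functional of $\beta$, the first term of $T_\nu g$ is therefore an invertible operator applied to $g_1$. The second is a compact operator applied to $g_2$, because $\nu$ is smooth.

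Exchanging the coordinates and adding gives $\|g\|\le C\|T_\nu g\|+\|\mathcal Kg\|$ with $\mathcal K$ compact. By Step 2, $T_\nu$ is injective. These two facts imply that $T_\nu$ is bounded below. Hence so are the $T_{\mu_n}$, uniformly for large $n$.

Stationarity says that

$$(T_{\mu_n}g^n)(\alpha,\beta)=\int(\nabla\mu_n+x\mu_n)\cdot\nabla(\alpha\beta).$$

These forms are uniformly bounded, so $g^n$ is bounded in $H^{-1}(I)^2$. A weak limit $g$ satisfies $\operatorname{div}(\nabla\nu+x\nu-g\nu)=0$ on $I^2$.

On the strips, $g^0=x-\nabla U_0=-(x_2/2,\,x_1/2)$ satisfies the same equation. Step 2 gives $g=g^0$ on $I^2$. Thus $\operatorname{div}(\nabla\nu+\nu\nabla U_0)=0$ on $I^2$, and hence on all of $\mathbb R^2$. By A.1, $\nu\propto e^{-U_0}$, which contradicts Step 1. ∎
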